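# Boundedly consistent schedules for switched max-plus linear-dual inequalities: undecidable exactly, decidable up to any additive tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Switched max-plus linear-dual inequalities (SLDIs) describe processes whose time windows change with the mode of operation. Zorzenon, Komenda and Raisch asked whether one can decide if some schedule is boundedly consistent, that is, executable forever with bounded delays between events. We show that this is undecidable, already for five-machine flow shops with waiting-time windows and no idle time.

Our main result is that an arbitrarily small additive tolerance removes the obstruction for all SLDIs. Suppose that a boundedly consistent schedule exists, and increase by $\varepsilon$ all upper bounds between consecutive modes. Then there is a periodic such schedule whose period is bounded by a computable function of the number of events and of the ratio between the largest time bound and $\varepsilon$. For rational data, the least sufficient tolerance is therefore computable to any precision. No practical running time is claimed.

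We also prove that the exact problem is decidable for rational data when all modes have their finite entries in the same positions, and that a proportional tolerance, even of 100%, does not restore decidability in general.

## 1 Introduction

In bakeries, electroplating lines and cluster tools, a product is spoiled if an operation ends too early or too late. When such a plant handles several products, its time windows depend on the order in which the products enter. Zorzenon, Komenda and Raisch [1] model this by *switched max-plus linear-dual inequalities* (SLDIs). Each mode of operation imposes its own windows on $n$ events, and a *schedule* is a sequence of modes. An industrial application is described in [2].

Much is known when the schedule is given. The cycle times of a periodic schedule of period $V$ can be found in time $O(Vn^3+n^4)$ [1]. For a single mode, the existence of an infinite trajectory is decidable in strongly polynomial time [3].

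The designer of a plant, however, has to choose the schedule. The first question is then whether any schedule is *boundedly consistent*, so that the plant can run forever without violating a window or accumulating unbounded delays. Its decidability is left open in the final section of [1], which also points to an analogy with the joint spectral radius.

The closest earlier results concern modes that contain only lower bounds between consecutive steps. Such SLDIs correspond to max-plus automata, and their best cycle time is the (lower) max-plus joint spectral radius. Daviaud, Guillon and Merlet [4] proved that this number cannot be computed exactly. They deduced from a theorem of Colcombet and Daviaud [5] that it can be approximated. In that setting no finite schedule is infeasible. Upper bounds change the problem, because they propagate backwards along the schedule and must hold on every portion of it, however short.

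For timed and hybrid systems, small perturbations are known to make verification easier [6–9]. The usual argument discretizes a bounded state space. It does not apply to SLDIs, for two reasons:

- the delays of a boundedly consistent schedule have no computable bound;
- a single step can move an event by an unbounded amount, and so can copy, erase or create a delay of any size.

This paper answers the question of [1] as follows.

1. For all SLDIs with rational data, the problem is decidable up to any additive tolerance on the upper bounds between consecutive modes. All other constraints are kept exactly (Theorem 2 and Corollary 3). This is the main result. It contains the approximability of a finite max-plus joint spectral radius as a special case.
2. The exact problem is undecidable with five events (Theorem 4). It is decidable for rational data when the modes differ only in the values of their finite entries (Theorem 5).
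3. With a proportional tolerance in place of an additive one, the problem remains undecidable (Theorem 6).

The main result rests on a rescaling principle. Up to a small error per step, a trajectory can be rebuilt at a different size, provided that certain ratios between its length and its initial and final delays are roughly preserved.

Some ingredients are classical. Decompositions of bounded depth go back to Simon [10] and are used in [5], although the one here is geometric rather than algebraic. Removing and reinserting circuits is as in Rackoff [11]. Theorem 4 uses Minsky machines [12] with a restart, in the spirit of [13]. Theorem 5 ends with a zero-sum circuit problem of the kind solved in [14].

Section 2 collects preliminaries, Section 3 states the results, and Section 4 proves the main theorem. Section 5 gives final remarks. Two technical lemmas and Theorems 5 and 6 are proven in the appendices.

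### Notation

The sets of positive and non-negative integers are $\mathbb N$ and $\mathbb N_0$. The maximum norm is $\|\cdot\|$ and the sum norm is $\|\cdot\|_1$. A scalar added to a vector is added to each entry. We write $[t]_N=\max(-N,\min(t,N))$. Products and powers of numbers are those of the standard algebra. Tolerances given to an algorithm are rational.

## 2 Preliminaries

### 2.1 Max-plus algebra and precedence graphs

Let $A$ have entries in $\mathbb R\cup\{-\infty\}$ and $B$ in $\mathbb R\cup\{+\infty\}$. For $x\in\mathbb R^n$, put
$$(A\otimes x)_i=\max_j(A_{ij}+x_j),\qquad (B\boxtimes x)_i=\min_j(B_{ij}+x_j).$$

The *precedence graph* of a system of inequalities $p-\tilde p\ge c$ has an arc of weight $c$ from $\tilde p$ to $p$ for each inequality. Paths and circuits may repeat nodes unless they are called *elementary*.

A finite system is solvable if and only if no elementary circuit has positive weight [15]. If $A\otimes x\le x$ is solvable, the Kleene star $A^*$ lists the largest path weights, and $A^*\otimes y$ is a solution for every $y\in\mathbb R^n$.

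### 2.2 Switched max-plus linear-dual inequalities

SLDIs $\mathcal S$ consist of a finite set $\Sigma$ of modes and of $n\times n$ matrices $A^0_z,A^1_z,B^0_z,B^1_z$ for each $z\in\Sigma$. A *trajectory* for a schedule $w_1w_2\ldots$ is a sequence $x(k)\in\mathbb R^n$ such that, for all $k\in\mathbb N$,
$$
\begin{aligned}
A^0_{w_k}\otimes x(k)&\le x(k)\le B^0_{w_k}\boxtimes x(k),\\
A^1_{w_k}\otimes x(k)&\le x(k+1)\le B^1_{w_k}\boxtimes x(k).
\end{aligned}\tag{1}
$$
Initial conditions are loose, meaning that nothing else is required of $x(1)$. If trajectories should be non-decreasing, this is to be written into $A^1$.

We call $\mathcal S$ *schedulable* if some schedule is boundedly consistent, that is, has a trajectory with $\sup_{k,i,j}|x_i(k)-x_j(k)|<\infty$.

For a nonempty word $v$, a trajectory for $vvv\ldots$ is *$v$-periodic with rate $\mu$* if $x(k+|v|)=x(k)+\mu|v|$ for all $k$. The rate is the cycle time per mode. The infimum of the rates of all periodic trajectories is $\mu^*(\mathcal S)\in[-\infty,+\infty]$.

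**Definition 1.** For $\varepsilon\ge0$, the SLDIs $\mathcal S^\varepsilon$ are obtained by adding $\varepsilon$ to every finite entry of every $B^1_z$. The *least tolerance* is
$$\varepsilon^*(\mathcal S)=\inf\{\varepsilon\ge0:\mathcal S^\varepsilon\text{ is schedulable}\}.$$

**Example 1 (No-idle flow shop).** Jobs visit machines $1,\dots,n$ in order, and a job of type $z$ takes time $p_i(z)>0$ on machine $i$. Let $x_i(k)$ be the starting time of the $k$th job on machine $i$. Machines never idle, and waiting times lie in windows with $0\le a_i(z)\le b_i(z)\le+\infty$:
$$x_i(k+1)=x_i(k)+p_i(w_k),\qquad a_i(w_k)\le x_{i+1}(k)-x_i(k)-p_i(w_k)\le b_i(w_k).$$
These are SLDIs. In $\mathcal S^\varepsilon$, each machine may idle for at most $\varepsilon$ between jobs. Processing times and waiting windows are unchanged.

**Lemma 1.** *Let $W$ bound the moduli of the finite entries of $\mathcal S$.*

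1. *For each $v$, the rates of the $v$-periodic trajectories form a closed, possibly empty interval. Its finite endpoints lie in $[-nW,nW]$. For rational data they are rational and the interval is computable.*
2. *If $\mathcal S$ is schedulable, then $\mathcal S^\varepsilon$ has a periodic trajectory for every $\varepsilon>0$. For rational data, so does $\mathcal S$.*

*Proof.* 1. Put $\lambda=\mu|v|$. The inequalities in $x(1),\dots,x(|v|)$ have a precedence graph with $n|v|$ nodes. Each elementary circuit gives a condition $\omega+j\lambda\le0$, with $j\in\mathbb Z$ and $|\omega|\le n|v|W$.

2. The vectors $x(k)-x_1(k)$ are bounded, so $\|x(k')-x(k)-\lambda\|\le\varepsilon/2$ for some $k<k'$ and some scalar $\lambda$. Repeat $x(k),\dots,x(k'-1)$ with shift $\lambda$. Only the second line of (1) can be violated, and by at most $\varepsilon/2$. Adding $h\varepsilon/2$ to the $h$th vector gives a periodic trajectory of $\mathcal S^\varepsilon$.

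For rational data, scale the entries to integers and round the trajectory down. This preserves (1), and now $x(k)-x_1(k)$ repeats exactly. ∎

### 2.3 Two decision procedures

*Tarski's theorem* [16]. The first-order theory of real closed fields is complete and decidable.

*Büchi's theorem* [17]. Every formula of weak monadic second-order logic over $(\mathbb N_0,<)$ can be effectively translated into a finite automaton.

We use the following consequence of the second theorem. Suppose that the free variables of a formula are numbers. Then one can compute $N_0,p\in\mathbb N$ such that its truth depends only on the order of $0$ and the arguments, and on the gaps between consecutive ones, where two gaps are identified if both are at least $N_0$ and they are congruent modulo $p$. Indeed, the automaton reads a gap as a power of one letter, and the powers of a transition map are eventually periodic.

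## 3 Existence of boundedly consistent schedules

### 3.1 Additive tolerances

**Theorem 2.** *There is a computable function $\mathsf F:\mathbb N^2\to\mathbb N$ with the following properties. Let $\mathcal S$ have $n$ events and real data, let $W>0$ bound the moduli of its finite entries, and let $\varepsilon>0$.*

1. *If $\mathcal S$ has a periodic trajectory with rate $\mu\in[-W,W]$, and $N\ge W/\varepsilon$ is an integer, then $\mathcal S^\varepsilon$ has a $v$-periodic trajectory with rate $\mu+\varepsilon/2$ and $|v|\le\mathsf F(n,N)$.*
2. *If $\mathcal S$ is schedulable, then $\mathcal S^\varepsilon$ has a $v$-periodic trajectory with*
$$|v|\le\mathsf F\big(n,\lceil 2n(W+\varepsilon)/\varepsilon\rceil\big).\tag{2}$$

The proof is given in Section 4. The bound depends neither on the number of modes nor on the delays of the original trajectory.

**Example 2 (No-idle flow shop, cont.).** Take two machines, unrestricted waiting, and job types $\mathsf a,\mathsf b$ with processing times $(2,1)$ and $(1,1+\alpha)$, where $0<\alpha<1$. The delay $x_2-x_1$ changes by $-1$ under $\mathsf a$ and by $\alpha$ under $\mathsf b$. It can be kept in $[2,4]$, so the shop is schedulable.

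A period with $k_{\mathsf a}$ and $k_{\mathsf b}$ jobs requires $k_{\mathsf a}=\alpha k_{\mathsf b}$. This is impossible for irrational $\alpha$, and forces arbitrarily long periods as $\alpha$ ranges over the rationals. With a tolerance $\varepsilon<1$, Dirichlet's approximation theorem gives a period of at most $2\lceil1/\varepsilon\rceil$ jobs for every $\alpha$.

**Corollary 3.** *The following hold for SLDIs with rational data.*

1. *Given $\mathcal S$ and $\varepsilon>0$, an algorithm either returns a periodic trajectory of $\mathcal S^\varepsilon$ or correctly reports that $\mathcal S$ is not schedulable.*
2. *If $\mu^*(\mathcal S)$ is finite, the returned rate is at most $\mu^*(\mathcal S)+\varepsilon/2$.*
3. *One can decide whether $\varepsilon^*(\mathcal S)$ is finite and, if so, compute it to any precision.*
4. *There is a correct procedure for exact schedulability that terminates unless $\mathcal S$ is unschedulable and $\varepsilon^*(\mathcal S)=0$.*

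*Proof.* 1. Test all words satisfying (2), using Lemma 1.

2. Among these words, return the least admissible rate that is at least $-n(W+\varepsilon)$. For each word admissible for $\mathcal S$, its least rate $\mu$ lies in $[-nW,nW]$. By Theorem 2(1), applied with $nW$, one of the tested words admits the rate $\mu+\varepsilon/2$. Take the infimum over $\mu$.

3. The least tolerance is finite exactly when the first line of (1) has a solution $\bar x$ for some mode. In that case $\bar x+k\mu$ is a trajectory for suitable $\mu$ and $\varepsilon$. Apply item 1 with tolerance $\delta$ to $\mathcal S^{j\delta}$, for $j=0,1,\dots$. At the first success, $|\varepsilon^*-j\delta|\le\delta$.

4. Search for a periodic trajectory of $\mathcal S$, which exists if $\mathcal S$ is schedulable. In parallel, run item 1 with $\varepsilon=1,\frac12,\frac13,\dots$ until it reports unschedulability. ∎

If only the matrices $A^1_z$ have finite entries, then $\mathcal S^\varepsilon=\mathcal S$, and $\mu^*$ is the joint spectral radius of [4]. Item 2 then gives its approximability whenever it is finite.

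### 3.2 The exact problem

**Theorem 4.** *Schedulability is undecidable for the flow shops of Example 1 with five machines and integer data, the job types being part of the input.*

*Proof.* It is undecidable whether a two-counter machine $\mathcal M$ halts from zero counters [12]. We build a program on variables $d_1,\dots,d_4\ge0$.

The variables $d_1,d_2$ are the counters of $\mathcal M$, and $d_4$ is its current line. Every instruction of $\mathcal M$ also increments $d_3$. At the halting line, the program may decrement any of $d_1,d_2,d_3$ that is at least $1$. When all three are zero, it may *restart* at the initial line.

Each instruction thus tests $d_i=c$ or $d_i\ge c$ for each $i$, with constants $c\in\mathbb N_0$, and adds a vector $\delta\in\mathbb Z^4$. Represent it by a job type with $p_1=P/2$ and $p_{i+1}=p_i+\delta_i$. Here $P$ is even, and so large that $0<p_i<P$ for all types. Put $d_i=x_{i+1}-x_i-P$. The job adds $\delta$ to $d$, and its waiting times are $d_i+P-p_i$. Its tests are therefore waiting windows with non-negative endpoints.

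If $\mathcal M$ halts, the program has a periodic execution, so the shop is schedulable.

Conversely, consider an infinite execution with bounded $d$. It cannot eventually consist of instructions of $\mathcal M$ only, because $d_3$ would diverge. Nor can it eventually consist of decrements only. Hence it restarts infinitely often, and between two restarts it contains a halting computation of $\mathcal M$ from zero counters. ∎

This construction uses waiting limits that are finite for some job types and infinite for others. Some such change of structure is necessary. We say that $\mathcal S$ has *fixed structure* if the positions of the finite entries of $A^0_z,A^1_z,B^0_z,B^1_z$ do not depend on $z$.

**Theorem 5.** *For SLDIs with fixed structure and rational data, schedulability is decidable. Moreover, $\mu^*(\mathcal S)$ belongs to $\mathbb Q\cup\{\pm\infty\}$ and can be computed exactly.*

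The proof is in Appendix C. No irreducibility is assumed, so the structure need not bound the delays.

### 3.3 Proportional tolerances

In [1], windows $[0,0]$ serve to store the time of an event over several steps. Definition 1 widens these windows too, so a deadline stored for $t$ steps may be extended by $t\varepsilon$. A proportional tolerance would leave them intact. The next theorem, proven in Appendix D, shows that they cannot be exempted in general.

**Theorem 6.** *For SLDIs whose finite entries are non-negative integers, let $\mathcal S^\times$ be obtained by doubling all matrices $B^1_z$. No algorithm distinguishes the case in which $\mathcal S$ is schedulable from the case in which $\mathcal S^\times$ is not.*

If all finite entries of the $B^1_z$ are positive, a proportional tolerance contains an additive one, and Corollary 3 applies.

## 4 Rescaling of trajectories

### 4.1 Frames

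A *frame* $(x\mid\ell_1,\dots,\ell_t)$ consists of a possibly empty list $x$ of real numbers, called *points*, and a nonempty list of real *scales* $\ell_h\ge1$. Its *top scale* is $\ell=\max_h\ell_h$. Its *quantities* are $1$, the scales, and the differences $x_i-x_j$. Put
$$\langle b\rangle=\min(\ell,\max(1,|b|)),\qquad \sigma(t)=\frac{t}{1+|t|}.$$
The *profile* of the frame is the list of the numbers $\sigma(a/\langle b\rangle)$, for all quantities $a$ and $b$.

A *double frame* is a pair of frames, with points $x$ and $y$, that have the same top scale $\ell$. Its profile consists of the two profiles and of the numbers $\sigma((y_j-x_i)/\ell)$. The *triple* $(x,y,\ell)$ is the double frame formed by $(x\mid\ell)$ and $(y\mid\ell)$.

Two objects of the same format are *$\theta$-close* if their profiles differ by at most $\theta$ in the maximum norm. Closeness treats all very large ratios as alike. Note that the profile of a triple never compares a small difference in $x$ with a small difference in $y$.

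**Lemma 7.** *Given $\theta>0$, $D\in\mathbb N$ and a bound on the lengths of all lists, one can compute $\theta'\in(0,\theta]$ with the following properties.*

(a) *Extension. Let two frames be $\theta'$-close. Add points, and scales not exceeding the top scale, to the first. Then the second can be extended in the same way so that the results are $\theta$-close. The same holds for double frames.*

(b) *Restriction. Deleting corresponding points and scales from $\theta'$-close frames gives $\theta$-close frames.*

(c) *Splitting. Let $(x,y,\ell_1+\ell_2)$ and $(x',y',\ell')$ be $\theta'$-close. For every list $z$, there are $z'$ and $\ell_1',\ell_2'\in[1,\ell']$ such that $(x',z',\ell_1')$ and $(z',y',\ell_2')$ are $\theta$-close to $(x,z,\ell_1)$ and $(z,y,\ell_2)$, respectively.*

(d) *Gluing. Suppose that every point of $x$, or else every point of $y$, is within $D\ell$ of a point of the list $s$. Let $(x',s'\mid\ell')$ and $(y',s''\mid\ell')$ be $\theta'$-close to $(x,s\mid\ell)$ and $(y,s\mid\ell)$, respectively, with $\|s'-s''\|\le\theta'\ell'$. Then $(x',y',\ell')$ is $\theta$-close to $(x,y,\ell)$.*

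The proof is in Appendix A.

The next lemma concerns scales only. A *scaled path* in a finite directed multigraph $H$ is a path with arcs $c_1,\dots,c_k$ whose successive nodes carry scales $\ell_0,\dots,\ell_k\ge1$. Its *links* are the tuples $(c_t,\ell_{t-1},\ell_t)$, and the *mass* of a link is $\max(\ell_{t-1},\ell_t)$. The *mass vector* $\mathbf m$ gives, for each arc of $H$, the total mass of the links using it.

**Lemma 8.** *Given $H$ and $\theta\in(0,1]$, one can compute $\theta'>0$ with the following property. Consider a scaled path with scales at most $L$ and $L/3\le\|\mathbf m\|_1\le2L$. Let $a,b\in[1,L']$ be such that $(\,\mid a,L')$ and $(\,\mid b,L')$ are $\theta'$-close to $(\,\mid\ell_0,L)$ and $(\,\mid\ell_k,L)$, respectively. Then there is a nonempty scaled path with the same end nodes such that:*

1. *its first scale is $a$ and its last scale is $b$;*
2. *its mass vector satisfies $\|\mathbf m'/L'-\mathbf m/L\|_1\le\theta$;*
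3. *for each of its links $(c,e',f')$ there is an original link $(c,e,f)$ with $(\,\mid e',f')$ and $(\,\mid e,f)$ $\theta$-close.*

The proof is in Appendix B.

### 4.2 Robust triples

A *rule* is a finite system of inequalities $p-\tilde p\ge c$ with $|c|\le1$, between coordinates of a pair $(x,y)\in\mathbb R^n\times\mathbb R^n$. Fix a set of rules and a rational $\eta\in(0,1]$. None of the constants below depends on the rules.

An *$\eta$-step* is a pair that satisfies some rule with each $c$ replaced by $c-\eta$. An *$\eta$-run* of length $\ell\ge1$ is a sequence of $\ell$ consecutive $\eta$-steps. Steps and runs that satisfy the unmodified rules are *exact*.

**Definition 2.** A triple is *$(\theta,\kappa)$-robust* if, for every triple $(x',y',\ell')$ that is $\theta$-close to it, there is an $\eta$-run from $x'$ to $y'$ of length at most $\kappa\ell'$.

**Lemma 9.**

1. *If $(x,y)$ is an exact step, then $(x,y,1)$ is $(\eta/27,1)$-robust.*
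2. *If $(x,z,\ell_1)$ is $(\theta,\kappa_1)$-robust and $(z,y,\ell_2)$ is $(\theta,\kappa_2)$-robust, then $(x,y,\ell_1+\ell_2)$ is $(\theta',\kappa_1+\kappa_2)$-robust, with $\theta'$ computable from $n$ and $\theta$.*

*Proof.* 1. Let $\theta=\eta/27$. The derivative of $\sigma$ is at least $1/9$ on $[-2,2]$. A $\theta$-close triple therefore has $\ell'\le1+9\theta$. An inequality $p-\tilde p\ge c$ of the rule yields $(p'-\tilde p')/t\ge c-9\theta$, with $t\in\{1,\ell'\}$. Hence $p'-\tilde p'\ge c-27\theta$, and $(x',y')$ is an $\eta$-step.

2. Apply Lemma 7(c) and concatenate the two runs. ∎

### 4.3 Chains

Each application of Lemma 9(2) decreases $\theta$. We now give a condition under which arbitrarily many triples can be concatenated at once.

**Definition 3.** Triples $T_j=(x^{j-1},x^j,\ell_j)$, $j=1,\dots,p$, with $L=\sum_j\ell_j$, form a *$(C,D)$-chain* if there are *anchors* $s^j\in\mathbb R^r$, with $1\le r\le n$, such that:

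- (C1) $s^j_{\beta+1}-s^j_\beta\ge CL$ for all $j$ and all $\beta<r$;
- (C2) for $j<p$ and $M=\max(\ell_j,\ell_{j+1})$, we have $\|s^{j+1}-s^j\|\le DM$, and every point of $x^j$ is within $DM$ of a point of $s^j$.

**Lemma 10.** *Given $n,D\in\mathbb N$ and $\theta\in(0,1]$, one can compute $C\in\mathbb N$ and $\theta^*>0$ with the following property. If all triples of a $(C,D)$-chain are $(\theta,\kappa)$-robust, then $(x^0,x^p,L)$ is $(\theta^*,11\kappa)$-robust.*

*Proof.* We may fix $r$ and assume $p\ge2$.

*Step 1: good triples.* Call $T_j$ *good* if it has a neighbour of scale at most $\ell_j$, and *bad* otherwise. No two consecutive triples are bad. By (C2), a good triple has one end all of whose points are within $2D\ell_j$ of points of $s^j$.

Remove the first and the last triple if they are bad, keeping the labels of the others. By Lemma 9(2), it suffices to prove robustness with factor $9\kappa$ for what remains. So assume that $T_1$ and $T_p$ are good, and again that $p\ge2$.

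*Step 2: the scaled path.* Let $\theta_1$ be given by Lemma 7 for $\theta$ and $2D$, and put $\zeta=\theta_1/36$. The *left* and *right frames* of a good triple are $(x^{j-1},s^j\mid\ell_j)$ and $(x^j,s^j\mid\ell_j)$.

Partition the possible pairs of their profiles into finitely many cells of diameter at most $\theta_1/2$. These cells are the nodes of a multigraph $H$. From each node to each node, $H$ has one arc for every label $u\in(\zeta\mathbb Z)^r$ with $\|u\|\le2D+1$.

Let $j<j'$ be consecutive good indices, and put $M=\max(\ell_j,\ell_{j'})$. Join their cells by an arc whose label satisfies
$$\|u-(s^{j'}-s^j)/M\|\le\zeta.$$
With the scales of the good triples, this gives a scaled path with $L/3\le\|\mathbf m\|_1\le2L$. To the link from $j$ to $j'$ we attach the frame
$$\Lambda=(s^j,s^{j'},x^j,\dots,x^{j'-1}\mid\ell_j,\dots,\ell_{j'}).$$
Its top scale is $M$, and its size is bounded because $j'\le j+2$.

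*Step 3: constants.* By Lemma 7(a,b), we can compute $\theta_2\in(0,1]$ with the following property. Let $s$ be $s^j$ or $s^{j'}$. Every frame that is $\theta_2$-close to $(s\mid\ell_j,\ell_{j'})$ extends to a frame $\Lambda'$, of the format of $\Lambda$, such that:

- all corresponding restrictions of $\Lambda'$ and $\Lambda$ are $\theta_1/2$-close;
- the difference of the two anchors, divided by the top scale, changes by at most $\zeta$.

The second requirement can be met because this ratio has norm at most $2D$ in $\Lambda$.

Put $\theta_3=\min(\theta_2,\zeta/(2D+1),1/12)$, and let $\theta_4$ be given by Lemma 8 for $H$ and $\theta_3$. Take $C\ge24(D+1)+6/\theta_2$.

Let $(x',y',L')$ be $\theta^*$-close to $(x^0,x^p,L)$. Add $s^1,\ell_1$ on the left of the original double frame, and $s^p,\ell_p$ on its right. For a sufficiently small computable $\theta^*$, Lemma 7(a,b) provides counterparts $s^-,a$ and $s^+,b$ such that:

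- $(x',s^-\mid a)$ is $\theta_1/2$-close to the left frame of $T_1$, and $(y',s^+\mid b)$ to the right frame of $T_p$;
- $a,b,L'$ satisfy the hypothesis of Lemma 8 with $\theta_4$;
- $s^-_{\beta+1}-s^-_\beta\ge CL'/2$ for all $\beta<r$;
- $\|(s^+-s^-)/L'-(s^p-s^1)/L\|\le\zeta$.

The last item uses $\|s^p-s^1\|\le2DL$.

*Step 4: new scales and anchors.* Lemma 8 gives a new scaled path. Denote its scales by $\ell'_0,\dots,\ell'_k$, its masses by $M'_t$ and its labels by $u_t$. Then $L'/4\le\sum_tM'_t\le3L'$.

The mass-weighted sum of the original labels is within $2\zeta L$ of $s^p-s^1$. After division by $L$ and $L'$, respectively, the original and new weighted sums differ by at most $(2D+1)\theta_3\le\zeta$. Therefore
$$\Big\|s^+-s^--\sum_tM'_tu_t\Big\|\le4\zeta L'.$$
So there is a vector $e$ with $\|e\|\le16\zeta$ such that the *nominal anchors*
$$\bar s^{\,0}=s^-,\qquad \bar s^{\,t}=\bar s^{\,t-1}+M'_t(u_t+e)$$
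end at $\bar s^{\,k}=s^+$.

Each nominal anchor is within $6(D+1)L'$ of $s^-$. Its consecutive coordinates therefore increase by at least $3L'/\theta_2$. This is at least $1/\theta_2$ times any new scale.

*Step 5: new points.* For the $t$th new link, choose an original link as in Lemma 8(3). Take the end of the new link that has the smaller scale. Let $\bar s$ be its nominal anchor, and let $s$ be the anchor at the corresponding end of the original link.

The frames $(\bar s\mid\ell'_{t-1},\ell'_t)$ and $(s\mid\ell_j,\ell_{j'})$ are $\theta_2$-close. Indeed, in both frames a difference of distinct points gives profile entries within $\theta_2$ of $\pm1$ as a numerator, with the same sign. As a denominator it is replaced by the top scale. All remaining entries are zero, entries of the profile of the two scales, or minima of two such entries.

Extend the first frame to $\Lambda'$ as in Step 3. This provides a right frame for position $t-1$ and a left frame for position $t$. Apart from their anchors, these two frames either have the same points or are joined by a triple that is $\theta$-close to an original bad triple.

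One anchor of $\Lambda'$ is nominal. The other is within $(\zeta+\zeta+16\zeta)M'_t$ of its nominal value, and $M'_t$ is the scale at its own position.

*Step 6: gluing.* Every position $t$ now has a left and a right frame, the outermost ones coming from Step 3. Each is $\theta_1/2$-close to the corresponding frame of some good triple in the cell of that position. Hence both are $\theta_1$-close to the frames of one fixed good triple in that cell. Their anchors differ by at most $36\zeta\ell'_t=\theta_1\ell'_t$. By Lemma 7(d), the new triple at position $t$ is $\theta$-close to that good triple.

We have joined $x'$ to $y'$ by triples that are each $\theta$-close to a $(\theta,\kappa)$-robust triple. Their scales sum to at most $3\sum_tM'_t\le9L'$. Concatenating the corresponding $\eta$-runs proves the lemma. ∎

### 4.4 Decomposition of exact runs

**Proposition 11 (Rescaling principle).** *Given $n$ and $\eta$, one can compute $\theta>0$ and $\kappa$ with the following property. If an exact run of length $\ell$ leads from $x$ to $y$ and its first coordinate is constant, then $(x,y,\ell)$ is $(\theta,\kappa)$-robust.*

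*Proof.* Let the run be $x(0),\dots,x(\ell)$. Consider the nodes $(i,k)$, where node $(i,k)$ lies in *column* $k$ and has *value* $x_i(k)$. Two nodes are *adjacent* if their columns differ by at most $1$ and their values differ by at most $1$.

*Step 1: normalization.* We may assume that every node is connected to column $0$ or column $\ell$.

To see this, take a connected component that meets neither column. It contains no node of the first coordinate. Translate all its values, moving one of them towards the constant first coordinate, until the component first becomes adjacent to another node.

A satisfied inequality $p-\tilde p\ge c$ between this component and another had $p-\tilde p>1$, since $|p-\tilde p|>1$ and $c\ge-1$. It still has $p-\tilde p\ge1\ge c$. Thus the run stays exact, its ends and first coordinate are unchanged, and the number of components decreases.

*Step 2: strands.* Let $I=[a,b]$ be an interval of columns, with $|I|=b-a\ge1$. Its triple is $(x(a),x(b),|I|)$. A *strand* of $I$ is an elementary path of adjacent nodes that stays in $I$ and joins columns $a$ and $b$. We use two facts:

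- a strand of $I$ contains a strand of each subinterval;
- along an elementary path within $I$, the values vary by less than $2n|I|$, because the path has at most $n(|I|+1)$ nodes.

Call $I$ *$r$-separated* if it has $r$ strands whose sets of values are at mutual distance at least $C_r|I|$. Put $C_{n+1}=1$. By downward induction on $r$, we compute $C_r,\theta_r,\kappa_r$ such that the triple of every $r$-separated interval is $(\theta_r,\kappa_r)$-robust.

No interval is $(n+1)$-separated, which starts the induction. Every interval is $1$-separated, thanks to the first coordinate, so the case $r=1$ proves the proposition.

*Step 3: cutting an interval.* Let $I$ be $r$-separated. Starting from its left end, repeatedly cut off the shortest interval that is not $(r+1)$-separated. This gives intervals $J_1,\dots,J_p$, of lengths $\ell_j$, and possibly an $(r+1)$-separated remainder.

Each $J_j$ is a single step, or an $(r+1)$-separated interval followed by a step. By induction and Lemma 9, its triple is $(\bar\theta,\bar\kappa)$-robust, with constants that do not depend on $C_r$. Put
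$$D_0=C_{r+1}+4n,\qquad D=3D_0+8n.$$
Let $C$ be given by Lemma 10 for $n,D,\bar\theta$, and define $C_r=\max(C,D_0)$.

If $p=0$, the induction hypothesis applies to $I$. Otherwise it suffices to show that the triples of the $J_j$ form a $(C,D)$-chain. Lemmas 10 and 9 then provide $\theta_r$ and $\kappa_r$.

*Step 4: the chain conditions.* Let $P_1,\dots,P_r$ be the separated strands of $I$, in increasing order of values. Choose a strand of $J_j$ inside each $P_\beta$, and let $s^j_\beta$ be one of its values. Condition (C1) follows. Moreover:

$(\ast)$ Every value on every strand of $J_j$ is at distance less than $D_0\ell_j$ from some $s^j_\beta$.

Otherwise that strand would be at distance at least $(D_0-4n)\ell_j=C_{r+1}\ell_j$ from the $r$ chosen strands. As $C_r\ge C_{r+1}$, the interval $J_j$ would be $(r+1)$-separated.

Let $j<p$, $J=J_j\cup J_{j+1}$ and $M=\max(\ell_j,\ell_{j+1})$. Values along an elementary path within $J$ vary by less than $4nM$.

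Take a strand of $J$ inside $P_\beta$. It contains strands of $J_j$ and of $J_{j+1}$. For both, the index in $(\ast)$ must be $\beta$, because $C_r\ge D_0$. Hence
$$\|s^{j+1}-s^j\|\le(2D_0+4n)M.$$

Finally, take a node in the column shared by $J_j$ and $J_{j+1}$. By Step 1, an elementary path joins it to column $0$ or $\ell$. Stop this path when it first reaches an end of $J$. It contains a strand of $J_j$ or of $J_{j+1}$. By $(\ast)$, the value of the node is within $(D_0+4n)M$ of a point of $s^j$ or $s^{j+1}$. It is therefore within $DM$ of a point of $s^j$. This proves (C2). ∎

### 4.5 Proof of Theorem 2

*Item 1.* Put $\eta=1/(4nN)$. Given a periodic trajectory $x$ with rate $\mu$, set
$$\xi(k)=\frac{x(k)-\mu k}{2W}$$
and prepend an unconstrained coordinate equal to $0$. In these variables, each mode occurring in the schedule is a rule. One period is an exact run from some vector $\xi$ to itself, of some length $\ell$. By Proposition 11, $(\xi,\xi,\ell)$ is $(\theta,\kappa)$-robust, with $\theta$ and $\kappa$ computable from $n$ and $N$.

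The profiles of all triples of the form $(\xi,\xi,\ell)$ form a bounded set, which therefore contains a finite $\theta$-net. So there is an integer $L_0$ such that every such triple is $\theta$-close to some $(\xi',\xi',\ell')$ with $\ell'\le L_0$. For given $L_0$ this is a first-order sentence. By Tarski's theorem, a valid $L_0$ can be found by search. Put $\mathsf F(n,N)=\lceil\kappa L_0\rceil$.

By robustness, there is an $\eta$-run from $\xi'$ to itself of length at most $\mathsf F(n,N)$. Let $v$ be its sequence of modes. Repeat the run, drop the extra coordinate and undo the change of variables. We obtain a periodic sequence $\tilde x$ with rate $\mu$ that violates each inequality in (1) by at most
$$\delta=2W\eta\le\frac{\varepsilon}{2n}.$$

It remains to move all violations to $B^1$. The first line of (1) for mode $z$ has the form $C_z\otimes x\le x$, where $(C_z)_{ij}=\max((A^0_z)_{ij},-(B^0_z)_{ji})$. It is solvable, since $z$ occurs in the original schedule. If $z$ is the $k$th mode of $vvv\ldots$, put $\hat x(k)=C_z^*\otimes\tilde x(k)$. This vector satisfies the first line exactly.

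Elementary paths have at most $n-1$ arcs, so
$$\tilde x(k)\le\hat x(k)\le\tilde x(k)+(n-1)\delta.$$
Thus $\hat x$ violates the second line of (1) by at most $n\delta\le\varepsilon/2$. Hence $\hat x(k)+k\varepsilon/2$ is a $v$-periodic trajectory of $\mathcal S^\varepsilon$ with rate $\mu+\varepsilon/2$.

*Item 2.* By Lemma 1, $\mathcal S^{\varepsilon/2}$ has a periodic trajectory whose rate has modulus at most $n(W+\varepsilon)$. Apply item 1 to $\mathcal S^{\varepsilon/2}$, with this bound and tolerance $\varepsilon/2$. ∎

## 5 Final remarks

The existence of a boundedly consistent schedule is undecidable. By Corollary 3, the difficulty is confined to systems that are unschedulable and yet become schedulable under every positive additive tolerance. This supports the analogy suggested in [1]. Like the max-plus joint spectral radius, the least tolerance can be approximated by examining finitely many periodic schedules.

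The function $\mathsf F$ comes from repeated use of general decision procedures, and we have not estimated its growth. It remains open whether it can be taken polynomial in $W/\varepsilon$ for fixed $n$. We have also not determined the complexity of the fixed-structure problem, or the least number of events for which the exact problem is undecidable.

## Appendix A. Proof of Lemma 7

For fixed $\theta,\theta',D$ and list lengths, each assertion is a first-order sentence about ordered fields, and it remains true when $\theta'$ decreases. By Tarski's theorem it suffices to prove that some $\theta'>0$ exists, since one can then be found by search.

By completeness, existence may be proven in a real closed extension of $\mathbb R$ that has infinitesimals. We take $\theta'$ infinitesimal and show that the conclusions hold up to infinitesimals.

Say that an expression *matches* if it has the same standard part in $[-\infty,+\infty]$ for the primed and the unprimed data. Two frames are infinitesimally close exactly when all ratios $a/\langle b\rangle$ match. Sums and products of matching expressions match, except in the cases $\infty-\infty$ and $0\cdot\infty$. A number is *appreciable* if it is finite and not infinitesimal.

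We call the numbers $\langle b\rangle$ *denominators*. Their ratios match, because $\langle a\rangle/t$ is the median of $1/t$, $|a|/t$ and $\ell/t$.

**(b)** Let $\tilde\ell$ be the new top scale. The ratio $a/\tilde\ell$ is the one of least modulus among the ratios $a/\ell_h$ for the retained scales, so it matches. A new ratio has the form $a/\min(\tilde\ell,\langle b\rangle)$. It equals whichever of $a/\tilde\ell$ and $a/\langle b\rangle$ has the larger modulus. These have the same sign, so it matches too.

**(a)** We add one item at a time.

*Adding a scale $s\in[1,\ell]$.* If $s/t$ is appreciable for some denominator $t$, take $s'=t's/t$. All new ratios match. Moving $s'$ into $[1,\ell']$, if necessary, multiplies it by a factor infinitesimally close to $1$.

Otherwise let $t_1<s<t_2$ be the nearest denominators, and take $s'=\sqrt{t_1't_2'}$. Both $s'/t_1'$ and $t_2'/s'$ are infinite, so the ratios of $s$ to the denominators match. For a quantity $a$, either $a/t_1$ is finite or $|a|\ge t_2$. In the first case, $a/s$ and $a'/s'$ are infinitesimal. In the second, they are infinite with the same sign.

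*Adding a point $p$ near the list $x$.* Suppose that $d=p-x_i$ has $d/\ell$ infinitesimal, where $x_i$ is a point of $x$ nearest to $p$. Temporarily add the scale $s=\max(1,|d|)$, and take $p'=x_i'+ds'/s$.

Consider a new quantity $e=p-x_j=d+(x_i-x_j)$.

- If $(x_i-x_j)/s$ is infinite, then $e/(x_i-x_j)$ has standard part $1$ in both frames.
- Otherwise $e/s$ is finite and matches. It is appreciable unless $s=1$, because $|e|\ge|d|$.

In both cases, the ratio of $e$ to every old denominator matches. Moreover, $\langle e\rangle$ has an appreciable, matching ratio to $\langle x_i-x_j\rangle$ or to $s$. So all new ratios match. In a double frame, $(y_j-p)/\ell$ matches as well, since $d/\ell$ and its primed counterpart are infinitesimal.

*Adding any other point $p$.* Now no ratio $(p-x_j)/\ell$ is infinitesimal, so all $\langle p-x_j\rangle/\ell$ are appreciable. It suffices to make $(p-z)/\ell$ match for all old points $z$, on both sides in the case of a double frame.

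If one of these ratios is finite, take $p'=z'+(p-z)\ell'/\ell$ for that $z$. Otherwise the old points below $p$ and those above $p$ are separated by an infinite multiple of $\ell$, and the same holds for the primed points. Take $p'$ in the middle of this gap. If one of the two groups is empty, take $p'$ an infinite multiple of $\ell'$ beyond the other. If there are no old points, any $p'$ will do.

**(c)** By symmetry, assume $\ell_1\le\ell_2$, and put $\ell=\ell_1+\ell_2$. Use (a) to add $z,\ell_1,\ell_2$ on the left. By (b), the frames $(x,z\mid\ell_1)$ and $(z\mid\ell_2)$ are infinitesimally close to their primed versions. The profile of the first contains that of $(x,z,\ell_1)$.

Moreover, $\ell_2/\ell\in[1/2,1]$ matches. Replacing $\ell$ by $\ell_2$ in $(y\mid\ell)$ and in the ratios $(y_j-z_i)/\ell$ therefore preserves matching.

**(d)** The frames $(x\mid\ell)$ and $(y\mid\ell)$ are covered by (b). For each $i,j$, choose $\beta$ so that one term on the right of
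$$\frac{y_j-x_i}{\ell}=\frac{y_j-s_\beta}{\ell}-\frac{x_i-s_\beta}{\ell}$$
is finite. Both terms match. The primed identity has the additional term $(s''_\beta-s'_\beta)/\ell'$, which is infinitesimal. ∎

## Appendix B. Proof of Lemma 8

Let $Q$ be the node set of $H$, and put $\delta=\theta/300$. For a rational $\rho>1$, the *height* of a scale $\ell$ is $\lfloor\log_\rho\ell\rfloor$. For $T\in\mathbb N$, the *signature* of a pair of heights $(h,k)$ is $([h]_T,[k]_T,[h-k]_T)$.

Choose $\rho$ close to $1$, with $\rho^{10}\le1+\delta$, and then $T$ large, so that two pairs of scales are $\theta$-close whenever their signatures differ by at most $6$. This is possible because corresponding ratios are then either within a factor $\rho^8$ of each other, or both very large, or both very small.

Define graphs $G_0\subseteq G_1\subseteq\dots\subseteq G_6$ on $Q\times\mathbb N_0$. The graph $G_i$ has an arc labelled $c$ from $(q,h)$ to $(\tilde q,k)$ if $c$ leads from $q$ to $\tilde q$ and the signature of $(h,k)$ is within $i$ of that of an original link using $c$. The *top* of this arc is $\max(h,k)$, and its mass is $\rho^{\max(h,k)}$. Given $H$ and $T$, there are only finitely many possibilities for these graphs.

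An elementary path or circuit has at most $2|Q|$ arcs with any given top. If its heights are at most $R$, its mass is therefore at most
$$K\rho^R,\qquad K=2|Q|\rho/(\rho-1).\tag{3}$$

Let $E$ be the height of $L$. The original scaled path gives a path $\pi$ in $G_0$, with heights at most $E$ and mass between $\rho^E/4$ and $3\rho^E$.

**Step 1: reaching a very low or a very high node.** Choose $D_1$ with $2K\rho^{2-D_1}/(\rho-1)\le\delta$. We arrange that $\pi$ is a path in $G_1$ that visits a height in $[0,T]\cup[E-D_1,E]$.

Suppose that it does not yet visit such a height. By (3), it has too much mass to be elementary, so it contains an elementary circuit. All heights of this circuit exceed $T$. Raising them by a common amount therefore leaves its signatures unchanged.

Traverse the circuit repeatedly, ending each lap one unit higher than it began, until we reach the copy whose highest node has height $E-D_1$. Starting with that copy, come back in the same way, ending each lap one unit lower. The result is a circuit of $G_1$. By (3) and a geometric sum, its mass is at most $\delta\rho^E$. Insert it into $\pi$.

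**Step 2: changing large gaps between heights.** Write $(a_i)\equiv_N(a_i')$ if $[a_i-a_j]_N=[a_i'-a_j']_N$ for all $i,j$.

*Claim. One can compute $N$ with the following property. Let a path $\omega$ in $G_1$ lead from $(q,h)$ to $(\tilde q,k)$, with heights at most $E$ and mass at most $4\rho^E$. If $(0,h,k,E)\equiv_N(0,h',k',E')$, then $G_2$ has a path $\omega'$ from $(q,h')$ to $(\tilde q,k')$ with*
$$\|\mathbf m(\omega')/\rho^{E'}-\mathbf m(\omega)/\rho^E\|_1\le32\delta.$$

*(i) Removing circuits.* The *direction* of a circuit is $\mathbf m/\|\mathbf m\|_1$. Partition the possible directions into $Z$ cells of diameter at most $\delta$ in the sum norm. Choose $D_2\ge1$ with $2ZK\rho^{-D_2}\le\delta$. Call an elementary circuit of $G_1$ *light* if its heights are at most $E-D_2$.

For each cell that contains the direction of a light circuit meeting $\omega$, choose one such circuit $\gamma$. Mark one position at which $\omega$ meets it. Then, as long as possible, delete from $\omega$ a subpath that is a light circuit and has no mark in its interior. Let $\omega_0$ be what remains. It still contains all marks.

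Every deleted circuit lies in the cell of some chosen $\gamma$. Let $t_\gamma\rho^E$ be the total mass deleted in that cell. Then $\sum_\gamma t_\gamma\le4$, and
$$\Big\|\frac{\mathbf m(\omega)-\mathbf m(\omega_0)}{\rho^E}-\sum_\gamma t_\gamma\frac{\mathbf m(\gamma)}{\|\mathbf m(\gamma)\|_1}\Big\|_1\le4\delta.\tag{4}$$

At most $4\rho^{D_2}$ arcs of $\omega_0$ have top above $E-D_2$. Removing them and cutting at the marks leaves at most $Y=\lceil4\rho^{D_2}\rceil+Z+1$ paths. These are elementary, since no further deletion is possible.

*(ii) A description of bounded size.* Choose $D_3\ge D_2$ such that
$$(2|Q|D_3+1)\,YK\rho^{-D_3}\le\delta.\tag{5}$$
Give $\omega_0$ the *reference height* $R=E$. Give each $\gamma$ its largest height as reference height $R$, and read $\gamma$ starting from its marked node.

The *depth* of an arc is $R$ minus its top. An arc is *major* if its depth is less than $D_3$. The major arcs and the marks divide $\omega_0$, and likewise each $\gamma$, into at most $(2|Q|D_3+1)Y$ *minor stretches*. Each stretch is empty, or is an elementary path with heights at most $R-D_3$. By (3) and (5), the stretches have total mass at most $\delta\rho^R$.

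Let $\Phi(h,k,E)$ assert that $G_1$ contains the following:

- a path from $(q,h)$ to $(\tilde q,k)$, with reference height $E$;
- at each of its marks, a circuit with some reference height at most $E-D_2$;
- in each of these, major arcs with the same labels and depths as in $\omega_0$ or the corresponding $\gamma$, with major arcs and marks in the same order;
- between them, paths that are empty or have heights at most $R-D_3$.

This is a formula of weak monadic second-order logic. It has boundedly many existential number variables, and the arcs of $G_1$ are defined by comparisons with constant offsets. Reachability below a given height is expressed by quantifying over $|Q|$ finite sets that are closed under the arcs below that height.

The formula belongs to a finite list computable from $H$ and $\theta$. By Section 2.3, we can compute a threshold $N_0$ and a period $p$ valid for the whole list. Take
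$$N=N_0+p+(p+1)(T+D_3+2).$$

*(iii) Moving the description.* Decrease each gap of $(0,h',k',E')$ of length at least $N$ by less than $p$, making it congruent to the corresponding original gap. The formula $\Phi$ holds for the resulting tuple. Choose a witness whose minor stretches are elementary.

Now restore the decreased gaps by an increasing map $\varphi:\mathbb N_0\to\mathbb N_0$ with $\varphi(0)=0$ and increments $1$ or $2$. By the choice of $N$, the increments equal to $2$ can be placed more than $T+D_3$ apart. Apply $\varphi$ to all heights of the witness, including its reference heights.

Signatures change by at most $1$. Depths do not decrease, and those of major arcs increase by at most $1$. We obtain a path $\omega_0'$ in $G_2$ with the required ends, and circuits $\gamma'$ attached to it. Their minor stretches still have total mass at most $\delta\rho^{R'}$, where $R'$ is the new reference height. Hence
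$$\|\mathbf m(\omega_0')/\rho^{E'}-\mathbf m(\omega_0)/\rho^E\|_1\le2\delta+4(\rho-1)\le3\delta.$$

Since $\|\mathbf m(\gamma)\|_1\ge\rho^R$, the same estimate shows that $\mathbf m(\gamma')/\rho^{R'}$ approximates $\mathbf m(\gamma)/\rho^R$ with relative error at most $3\delta$. So the directions of $\gamma$ and $\gamma'$ differ by at most $6\delta$, and
$$\|\mathbf m(\gamma')\|_1\le2K\rho^{E'-D_2}\le\delta\rho^{E'}/Z.$$

Insert $\lfloor t_\gamma\rho^{E'}/\|\mathbf m(\gamma')\|_1\rfloor$ copies of each $\gamma'$ into $\omega_0'$. The errors are $4\delta$ from (4), $3\delta$ from $\omega_0'$, $24\delta$ from the directions and $\delta$ from rounding. This proves the claim.

**Step 3: the two ends.** Let $h_-,h_+$ be the end heights of $\pi$. Let $\hat h_-,\hat h_+,\hat E$ be the heights of $a,b,L'$. Put $N_1=N+T+D_1+1$.

Choose $\theta'$ so small that, for corresponding ratios $t,t'$ in the frames of the hypothesis, $[\log_\rho t]_{3N_1}$ and $[\log_\rho t']_{3N_1}$ differ by less than $1$. Set $E'=E$ if $E\le2N_1$, and $E'=\hat E$ otherwise. Define
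$$h'_\pm=\begin{cases}h_\pm&\text{if }h_\pm\le N_1,\\ E'-(E-h_\pm)&\text{if }h_\pm>N_1\text{ and }E-h_\pm\le N_1,\\ \hat h_\pm&\text{otherwise.}\end{cases}$$
In each case, $h'_\pm$ and $E'$ are within $2$ of $\hat h_\pm$ and $\hat E$, and
$$(0,h_\pm,E)\equiv_{N_1-1}(0,h'_\pm,E').$$

Cut $\pi$ at a node provided by Step 1, of height $h_*$. Put $h_*'=h_*$ if $h_*\le T$, and $h'_*=E'-(E-h_*)$ otherwise. Then
$$(0,h_\pm,h_*,E)\equiv_N(0,h'_\pm,h'_*,E').$$
Apply the claim to the two parts of $\pi$ separately, and concatenate the results. No comparison between $h_-$ and $h_+$ is needed. The new path has mass at least $(1/4-64\delta)\rho^{E'}>0$, so it is nonempty.

Give each node of height $h$ the scale $\rho^h$, except for the ends, which receive $a$ and $b$. Signatures change by at most $4$, so the path lies in $G_6$. This proves items 1 and 3.

For item 2, rounding the original scales costs at most $\delta$, Step 1 costs $\delta$, and the claim costs $64\delta$. The final conversion changes normalized masses by a factor of at most $\rho^6$, which costs at most $4\delta$. The total is $70\delta\le\theta$. ∎

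## Appendix C. Proof of Theorem 5

Scale the data to integers of modulus at most $W$, with $W\ge1$. Put $g=n!$, $\Lambda=n^3g$ and $\Delta=5W\Lambda$.

**Step 1: bounded increments.** Suppose that there is a periodic trajectory $x$ with rational rate $\mu$, where $|\mu|\le nW+1$. We construct an integer periodic trajectory $y$ with the same rate and
$$\|y(k+g)-y(k)\|\le\Delta\quad\text{for all }k.\tag{6}$$

Extend the schedule and $x$ periodically to $\mathbb Z$. Consider the precedence graph of (1) on the nodes $(i,k)$, where $k$ is called the column. Because the structure is fixed, its arc set is invariant under translation of the columns. Only the weights depend on the schedule.

Let $y_i(k)$ be the largest value of $\lfloor\mu l\rfloor$ plus the weight of a path from some node $(j,l)$ to $(i,k)$, empty paths included. These values are integers, bounded above by $x_i(k)$ plus a constant. So the maximum is attained, and by an elementary path. The sequence $y$ satisfies (1). It is periodic with rate $\mu$, for any period $P$ that is a multiple of the original period and has $\mu P\in\mathbb Z$.

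For (6), it suffices to show $y_i(k\pm g)\ge y_i(k)-\Delta$. Take an optimal elementary path to $(i,k)$.

If it has at most $\Lambda$ arcs, translate it by $\pm g$. Its value decreases by at most $2W\Lambda+(nW+1)g+1\le\Delta$.

Otherwise its last $\Lambda$ arcs visit at least $n^2g+1$ columns. They contain a subpath whose end columns differ by $n^2g$. Consider the nodes at which this subpath first reaches each successive column in its direction of travel. Among any $n+1$ consecutive such nodes, two belong to the same event.

We thus find $ng$ arc-disjoint subpaths, each leading from an event to the same event. Their displacements have a common sign and moduli in $\{1,\dots,n\}$. Some modulus $s$ occurs at least $g$ times. Delete $g/s$ of the corresponding subpaths, or traverse each of them twice, translating what follows. These two choices give paths from the same starting node to $(i,k-g)$ and $(i,k+g)$, in some order. The modified tail has at most $2\Lambda$ arcs, so the loss is at most $3W\Lambda$. This proves (6).

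**Step 2: a finite graph.** Group the trajectory into blocks
$$X(t)=(y(tg+1),\dots,y(tg+g))\in\mathbb Z^{ng}.$$
Then $X(t+1)=X(t)+\delta$, with $\|\delta\|\le\Delta$. Given $\delta$ and the word $u\in\Sigma^g$ of the block, its inequalities read
$$X_a-X_b\ge c_e(u,\delta),\qquad |c_e(u,\delta)|\le W+\Delta.$$
Here $e=(b,a)$ ranges over the arcs of a multigraph $\Gamma$ that depends neither on $u$ nor on $\delta$. Two coordinates in the same strongly connected component of $\Gamma$ therefore differ by at most $ng(W+\Delta)$.

Form a finite graph $\mathcal G$. Its nodes are the integer vectors obeying this bound, modulo the addition of a constant on each component. There is an arc labelled $(u,\delta)$, with $\|\delta\|\le\Delta$, from the class of $X$ to that of $X+\delta$ whenever $X$ satisfies the inequalities for $(u,\delta)$ inside the components.

Call a circuit of length $P\ge1$ *balanced with rate $\mu$* if every coordinate of the sum of its vectors $\delta$ equals $gP\mu$. By Step 1, every rational rate of modulus at most $nW+1$ is the rate of a balanced circuit.

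Conversely, a balanced circuit lifts to vectors $X(0),\dots,X(P)=X(0)+gP\mu$ that satisfy all inequalities inside the components. Add a constant on each component, with constants that increase sufficiently fast along a topological order. The finitely many remaining inequalities then hold. This gives a periodic trajectory with rate $\mu$.

**Step 3: linear programming.** By Euler's theorem, the arc frequencies of the circuits of $\mathcal G$ are exactly the non-negative rational circulations $f$ with $\sum f=1$ and strongly connected support. For each support, balance is a linear condition on $f$ and $\mu$. Finitely many linear programs therefore give the infimum $\hat\mu\in\mathbb Q\cup\{+\infty\}$ of the rates of balanced circuits.

By Lemma 1, $\mathcal S$ is schedulable exactly when $\hat\mu<+\infty$. If $\mu^*$ is finite, it is an infimum of rational rates in $[-nW,nW]$, so $\hat\mu=\mu^*\ge-nW$. If $\mu^*=-\infty$, some word admits the rate $-nW-1$, so $\hat\mu<-nW$. Thus $\hat\mu$ determines $\mu^*$. ∎

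## Appendix D. Proof of Theorem 6

Given a two-counter machine $\mathcal M$, we construct $\mathcal S$ so that $\mathcal S$ is schedulable if $\mathcal M$ halts from zero counters, and $\mathcal S^\times$ is not schedulable otherwise.

**Step 1: programs as SLDIs.** A *register* is the difference of two events. An instruction is a mode. It tests registers for "$=c$" or "$\ge c$", with $c\in\mathbb N_0$, through $A^0$ and $B^0$. It increments or decrements a register by advancing one of its two events with window $[1,1]$. The events of the other registers have window $[0,0]$. Every decrement tests that the register is at least $1$.

In $\mathcal S^\times$, tests remain exact and untouched registers keep their values, but each increment or decrement has an arbitrary size in $[1,2]$. We call such executions *noisy*.

Each program line has a flag register. An instruction tests that its own flag is $1$ and all others are $0$. To move to another line, it decrements its own flag and increments that of the target. Noisy executions therefore respect the control flow.

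One further register is incremented by every ordinary instruction. At the final line, a *restart* mode sets all events to the previous value of this register's advancing event, using windows $[0,0]$. The exception is the first event of the initial flag, which uses the window $[1,1]$.

An infinite execution with bounded delays must restart infinitely often. It thus suffices to give a program, started with zero data registers, such that:

- if $\mathcal M$ halts, an exact execution reaches the final line;
- if a noisy execution reaches the final line, $\mathcal M$ halts.

**Step 2: subroutines.** Logarithms are in base $2$. Auxiliary registers are zero before and after each subroutine. A loop that decrements a register from $c$ until it is tested to be $0$ runs between $c/2$ and $c$ times. Hence moving $c$ into another register adds an amount in $[c/2,2c]$.

- *Multiply.* Empty $c$, incrementing an auxiliary register $16$ times per decrement, and move the result back. The exact result is $16c$. A noisy result lies in $[4c,64c]$.
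- *Divide.* Proceed likewise, with $16$ decrements per increment. The exact result is $c/16$. A noisy result lies in $[c/64,c/4]$.
- *Exp.* Increment an auxiliary register, multiply it once per decrement of $c$ until $c=0$, and move it back. The exact result is $16^c$. A noisy result $c'$ lies in $[2^{c-1},2^{6c+2}]$, so $\log c'\in[c/2,7c]$ for $c\ge2$.
- *Log.* While $c\ge2$, divide $c$ and increment an auxiliary register. Exit when $c=1$, empty $c$, and move the auxiliary register back. Executed exactly, this inverts Exp. A noisy execution performs between $\frac16\log c$ and $\frac12\log c$ divisions, so its result lies in $[\frac1{12}\log c,\,2\log c]$.
- *Compare.* Decrement two registers together, counting the iterations in two auxiliary registers, until one is $0$ and the other is at least $1$. Report the former as smaller, and move the counts back. In a noisy execution, the register reported as smaller was at most twice the other. Each register changes by a factor in $[1/4,4]$.

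**Step 3: simulation.** The program chooses $T\ge1$ by a non-deterministic loop. In this loop it increments a budget register $T$ times and each of three registers $c_1,c_2,h$ a total of $100T$ times. It then applies Exp to these three, leaving each in $[2^{50T},2^{1400T}]$.

From this point, the *level* of a register is the number of Exp calls applied to it minus the number of Log calls. The *base* of a register of level $j$ is the $j$-fold logarithm of its value. Apply Exp once more to $h$, which then stays at level $1$.

Counter $i$ of $\mathcal M$ is represented by half the level of $c_i$. Each instruction of $\mathcal M$ first decrements the budget, so at most $2T$ instructions are simulated.

- An increment applies Exp twice to $c_i$.
- A test-and-decrement compares $c_i$ with $h$. If $c_i$ is reported as smaller, it takes the zero branch. Otherwise it applies Log twice to $c_i$.

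The halting line of $\mathcal M$ leads to the final line. If $\mathcal M$ halts, the exact execution with a large enough $T$ gets there.

Now consider a noisy execution. If the $j$-fold logarithm of $c$ is at least $2^{20}$, then multiplying $c$ by a factor in $[1/16,16]$ multiplies that logarithm by a factor in the same range. This follows by induction on $j$. By Step 2, each call of Exp, Log or Compare therefore multiplies a base of at least $2^{20}$ by a factor in $[1/16,16]$.

Each register undergoes at most $7T$ calls. As long as the simulation has been correct, levels are non-negative and all bases lie in $[2^{22T},2^{1428T}]$. Since
$$2^{2^{22T}}>2\cdot2^{1428T},$$
a register of higher level is more than twice as large as one of lower level. The next comparison is therefore correct. By induction, the whole execution follows the computation of $\mathcal M$, and it reaches the final line only if $\mathcal M$ halts. ∎
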